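# Estimation and Inference for High Dimensional Logistic Regression without Sure Screening: Minimax Rates under a Known Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting and smoothing gives root-$n$ inference for a coefficient of a high dimensional generalized linear model by assuming that a selector retains every active covariate. We determine what remains possible without this assumption, when the design distribution is known and the coefficient vector has bounded norm. With at most $s$ active covariates among $p$, let $r=\min\{1,\,s\log(1+\sqrt p/s)/n\}$. In logistic regression with independent standard normal covariates, the minimax error for one coefficient has the exact order $n^{-1/2}+n^{-1/6}r^{2/3}$. Thus, unlike in linear regression, a known design does not give root-$n$ inference once $r\gg n^{-1/2}$. The lower bound also holds for bounded i.i.d. covariates. If the covariate of interest is binary or an additively coded genotype, and the others are independent standard normal, the order is $n^{-1/2}+r$. We construct confidence intervals that attain these rates, and extend the first rate to well conditioned normal designs with $s\le p^{1/2-\epsilon}$. The obstruction is specific to binary outcomes. With independent normal nuisance covariates and a growth condition on the variance, every canonical family with at least three outcome values allows root-$n$ estimation with no sparsity at all.

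**Keywords:** Confidence Intervals; High Dimensional GLMs; Minimax Lower Bounds; Non-collapsibility; Sure Screening.

## 1. Introduction

Genetic studies of disease risk often report the log odds ratio of one exposure, such as smoking or a genotype, adjusted for thousands of other variants. Many of those variants may have effects too small to be detected. It is therefore important to know how much the undetected effects can distort the reported coefficient.

Fei and Li (2019) proposed splitting and smoothing for generalized linear models (SSGLM). The method selects covariates on one part of the sample, fits a small model containing the exposure on the other part, and averages over splits. Their root-$n$ theory allows $s=O(n^{c_1})$ active covariates with $c_1\le1$. It assumes sure screening (their condition A3) or selection consistency (B3), and they leave the weakening of these conditions as future work. Vazquez and Nan (2023) refit with a debiased lasso, but still secure sure screening through a minimum signal condition.

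Known lower bounds suggest that such conditions are needed only because the design is unknown. For linear models with unknown covariance, Cai and Guo (2017) found the minimax interval length $n^{-1/2}+s\log p/n$, and Cai, Guo and Ma (2023) gave a corresponding lower bound for binary outcomes. With a known design, the second term disappears in linear models (Cai and Guo, 2017; Javanmard and Montanari, 2018). For GLMs with a known normal design, Chen, Liu and Mukherjee (2024) obtained root-$n$ moment estimators when $p$ is proportional to $n$. On the other hand, omitting even independent covariates attenuates a fitted logistic coefficient (Gail, Wieand and Piantadosi, 1984; Neuhaus and Jewell, 1993). To our knowledge, it has not been determined how well this attenuation can be corrected in a sparse model with $p\gg n$.

We show that it can be corrected only in part, and we find the exact rate. The mechanism is as follows. Covariates whose linear predictor has variance $v\asymp r$ can be hidden from every test. They change the apparent size of a coefficient $\alpha$ by an amount of order $|\alpha|v$. Their only remaining trace is a change in the shape of the response curve, which has order $|\alpha|^3v$ when the two outcomes are equally likely. Setting this trace equal to $n^{-1/2}$ gives an error of order $n^{-1/6}r^{2/3}$.

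We prove that no procedure does better, and for normal nuisance covariates we give an estimator that does this well. We also show that SSGLM, with any selector returning $o(s\log p)$ covariates, can incur the larger error $r$ when $\sqrt n\ll s\ll\sqrt p$ on a polynomial scale.

Section 2 gives the model and the estimator. Section 3 states the lower and upper bounds, and Section 4 treats confidence intervals. Section 5 covers correlated designs and other outcome types, and Section 6 concludes. All proofs are in the Appendix.

## 2. Method

### 2.1 Notation

We observe $n$ independent copies of $(Y,x,w)$, where $x$ is a scalar exposure and $w=(w_1,\dots,w_p)$ holds the other covariates. Except in Theorem 8,
$$
P(Y=1\mid x,w)=\sigma(\mu+\alpha x+w^T\beta),\qquad \sigma(t)=(1+e^{-t})^{-1}.\tag{1}
$$
The target is $\alpha$, and the law of the sample is $P_{\mu,\alpha,\beta}$. For fixed $R>0$ and $2\le s\le p$, let
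$$
\Theta_s=\{(\mu,\alpha,\beta):|\mu|,|\alpha|,\|\beta\|_2\le R,\ \|\beta\|_0\le s\},\qquad
\mathcal R_n=\inf_{\hat\alpha}\sup_{\Theta_s}E|\hat\alpha-\alpha|.
$$
The rates are expressed through
$$
r=\min\Big\{1,\frac sn\log\Big(1+\frac{\sqrt p}{s}\Big)\Big\},\qquad
\rho(\mu,\alpha)=n^{-1/2}+\min\Big\{|\alpha|r,\ \frac{n^{-1/2}}{|\alpha|(|\mu|+|\alpha|)}\Big\},
$$
with $1/0=\infty$. Positive constants $c,C$ may change from line to line. They may depend on $R$, the marginal covariate laws and other fixed quantities, but never on $n$, $p$ or $s$.

Let $N$ be standard normal and put $m(t,v)=E\sigma(t+\sqrt vN)$. Primes denote derivatives in the first argument.

### 2.2 Proposed estimator

Suppose that $w\sim N(0,I_p)$ is independent of $x$, and let $v=\|\beta\|_2^2$. Then $P(Y=1\mid x)=m(\mu+\alpha x,v)$. We estimate
$$
\theta=(\mu,\alpha,v)\in K=[-R,R]^2\times[0,R^2]
$$
without trying to locate the active covariates.

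Let $d$ be the number of support points of $x$, capped at four. Fix disjoint compact intervals $I_1<\dots<I_d$, each of positive probability. Let $\mathcal G$ consist of the functions $1$, $x$ and the indicators of these intervals. Define
$$
M_g(\theta)=E\{g(x)m(\mu+\alpha x,v)\},\qquad \kappa(\theta)=E\,m'(\mu+\alpha x,v),\qquad Q(\theta)=4v\kappa(\theta)^2 .
$$
Stein's identity gives $E\{(2Y-1)w\}=2\kappa\beta$. Hence $Q$ is the squared norm of this vector, and $Q\le1$.

**Algorithm 1** Minimum distance estimator

**Require:** The law of $x$, and the bounds $s$ and $R$
**Input:** Data $(Y_i,x_i,w_i)$, $i=1,\dots,n$
**Output:** Estimator $\hat\alpha$

1. For $g\in\mathcal G$, compute $\hat M_g=n^{-1}\sum_iY_ig(x_i)$.
2. Compute $Z=n^{-1/2}\sum_i(2Y_i-1)w_i\in\mathbb R^p$.
3. Set $\lambda^2=4\log(1+\sqrt p/s)$ if $s<\sqrt p$, and $\lambda=0$ otherwise.
4. Let $\hat Q$ be $n^{-1}\sum_{k=1}^p\{(Z_k^2-\lambda^2)_+-E(N^2-\lambda^2)_+\}$, truncated to $[0,1]$.
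5. Return the second coordinate of a minimizer over $K$ of
$$
\Delta(\theta)=\sqrt n\max_{g\in\mathcal G}|\hat M_g-M_g(\theta)|+\frac{|\hat Q-Q(\theta)|}{n^{-1/2}+r}.
$$

Step 4 adapts the quadratic functional estimator of Collier, Comminges and Tsybakov (2017). The improvement from $r$ to $n^{-1/6}r^{2/3}$ comes from the four intervals, which measure the shape of the response curve.

## 3. Theoretical results

### 3.1 Lower bound

We use the following conditions on the design.

(C1). Known Independent Design: The variables $x,w_1,\dots,w_p$ are independent, with known marginal laws that do not change with $n$. The exposure is non-degenerate, and $Ee^{t|x|}<\infty$ for all $t$. The $w_k$ are identically distributed, with mean zero, variance one and a finite fourth moment.

(C2). Normal Nuisance Covariates: Each $w_k$ is standard normal.

**Remark 1** Only (C1) is needed for the lower bound. Under (C1), the linear predictor has bounded second moment, and unit linear combinations of $(1,x,w)$ have bounded fourth moments. The eigenvalues of the information matrix are therefore bounded away from zero and infinity on $\Theta_s$. With bounded covariates and $s=O(n^{c_1})$, conditions (A1) and (A2) of Fei and Li (2019) hold throughout $\Theta_s$.

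**Theorem 2** *Assume (1) and (C1).*

*(i) For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all $|\mu|,|\alpha|\le R/2$ there are $\mu_1,\alpha_1$ and a mixture $\bar P$ of laws $P_{\mu_1,\alpha_1,\beta}$ from $\Theta_s$ such that*
$$
|\alpha_1-\alpha|\ge c\,\rho(\mu,\alpha),\qquad \mathrm{TV}(P_{\mu,\alpha,0},\bar P)\le\varepsilon .
$$

*(ii) Every estimator has error at least $c(n^{-1/2}+n^{-1/6}r^{2/3})$, with probability at least $1/3$, at some point of $\Theta_s$.*

*(iii) If $x$ takes two values, or three equally spaced values, then (ii) holds with the bound $c(n^{-1/2}+r)$.*

Consequently, if $s=\lfloor n^{c_1}\rfloor$ with $c_1>1/2$ and $p/n\to\infty$, conditions (A1) and (A2) alone do not permit root-$n$ estimation. No change to the selector, the refitting step or the averaging can remove this obstruction.

### 3.2 Minimax rate

**Theorem 3** *Assume (1), (C1) and (C2). At every point of $\Theta_s$, Algorithm 1 satisfies $E|\hat\alpha-\alpha|\le C(n^{-1/2}+|\alpha|r)$. If $x$ has at least four support points, it satisfies $E|\hat\alpha-\alpha|\le C\rho(\mu,\alpha)$. Moreover, for all $n$ and $2\le s\le p$,*
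$$
\mathcal R_n\asymp
\begin{cases}
n^{-1/2}+n^{-1/6}r^{2/3},& \text{if $x$ has at least four support points},\\
n^{-1/2}+r,&\text{if $x$ takes two values, or three equally spaced values.}
\end{cases}
$$

In both cases, root-$n$ estimation is possible exactly when $s\log(1+\sqrt p/s)=O(\sqrt n)$. For example, take $s=n^{3/4}$ and $p=n^2$. Up to logarithms, the rate is $n^{-1/3}$ for a normal exposure and $n^{-1/4}$ for a genotype coded $0,1,2$. With no sparsity and $p\ge n^2$, the rate is $n^{-1/6}$ for a normal exposure, while a genotype effect cannot be estimated with uniform consistency.

The next result relates the obstruction to screening.

**Corollary 4** *In either case of the display in Theorem 3, suppose that $n\le p$, that $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$, and that $\sqrt n\ll s\log p\le n$. Restrict $\Theta_s$ by requiring every nonzero $\beta_k$ to satisfy $|\beta_k|\ge\tau\sqrt{\log p/n}$. If $\tau>0$ is a sufficiently small constant, the order of the minimax risk is unchanged. If $\tau$ is a sufficiently large constant, the support can be recovered with probability at least $1-1/n$, and the minimax risk has order $n^{-1/2}$.*

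### 3.3 SSGLM estimator

SSGLM refits a logistic curve and makes no use of departures from that shape. This costs a power of $n$.

**Theorem 5** *Assume (1), with $x,w_1,\dots,w_p$ independent standard normal. Let $s=\lfloor n^{c_1}\rfloor\le p^{1/2-\epsilon}$ with $1/2<c_1<1$. Let $p$ and the number of splits $B$ be at most polynomial in $n$, and fix the splitting proportion. Suppose that the selector always returns at most $k_n=o(s\log p)$ covariates. Then for all large $n$ there is a point of $\Theta_s$ with $\mu=0$ and $\alpha=R/2$ at which*
$$
P(\alpha-\hat\alpha_{\rm SSGLM}\ge cr)\ge1/2 .
$$
*At this point, Algorithm 1 has risk $O(n^{-1/2})$.*

## 4. Inference without screening

The proof of Theorem 3 gives $E\Delta(\theta)\le C_0$ at the true $\theta$, where $C_0$ depends only on the law of $x$. For $0<\delta<1/2$, let CI be the convex hull of
$$
\{\alpha_1:\ \Delta(\mu_1,\alpha_1,v_1)\le C_0/\delta\ \text{ for some }(\mu_1,\alpha_1,v_1)\in K\}.
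$$

**Theorem 6** *Assume (1), (C1) and (C2). On $\Theta_s$, CI has coverage at least $1-\delta$ and expected length at most $C(n^{-1/2}+|\alpha|r)$. If $x$ has at least four support points, its expected length is at most $C\rho(\mu,\alpha)$. Conversely, every interval with coverage at least $1-\delta$ on $\Theta_s$ has expected length at least $c\rho(\mu,\alpha)$ at each point $(\mu,\alpha,0)$ with $|\mu|,|\alpha|\le R/2$.*

Suppose that $x$ has at least four support points and $r\sqrt n\to\infty$. The optimal length is then not monotone in the effect size. It has order $n^{-1/2}$ both for $|\alpha|\lesssim(r\sqrt n)^{-1}$ and for $|\alpha|\asymp1$. At $\mu=0$ it peaks at $|\alpha|\asymp(r\sqrt n)^{-1/3}$. For $\mu$ bounded away from zero, the peak has the smaller order $n^{-1/4}r^{1/2}$. Modest effects with balanced outcomes are thus the hardest case.

## 5. Extension to correlated designs and other outcomes

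The rate of Theorem 3 does not rely on independence.

**Theorem 7** *Assume (1), with $(x,w)\sim N(0,\Sigma)$ for a known $\Sigma$ whose eigenvalues lie in $[c_{\min},c_{\max}]\subset(0,\infty)$. If $s\le p^{1/2-\epsilon}$ and $p$ is sufficiently large, then*
$$
\mathcal R_n\asymp n^{-1/2}+n^{-1/6}\min\{1,\ s\log p/n\}^{2/3},
$$
*with constants depending only on $R,\epsilon,c_{\min},c_{\max}$.*

It does rely on the outcome being binary. Let $Y$ have density $f(y\mid t)=\exp\{yt-A(t)\}$ with respect to a known base measure, where $t=\mu+\alpha x+w^T\beta$.

**Theorem 8** *Assume (C1) and (C2). Suppose that $A$ is finite on $\mathbb R$, that $A''(t)\le Ce^{C|t|}$, and that the base measure has at least three support points. Then an estimator based only on the pairs $(Y_i,x_i)$ satisfies $\sup_{\Theta_p}E|\hat\alpha-\alpha|\le Cn^{-1/2}$ for every $p$.*

This covers normal and Poisson outcomes, and binomial outcomes with at least two trials. In these families, omitted covariates reveal their variance through overdispersion. A single Bernoulli trial cannot be overdispersed.

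## 6. Conclusions

Under (C1) and (C2), the results settle whether a screening condition is needed for root-$n$ estimation. For the non-binary families of Theorem 8, it is never needed. For logistic regression, it can be dropped exactly when $s\log(1+\sqrt p/s)=O(\sqrt n)$.

Our upper bounds require normal nuisance covariates, a known design, and known bounds $s$ and $R$. For bounded nuisance covariates we prove only the lower bound. We have not determined the exact rate for an exposure with three unequally spaced values. The intervals are optimal in order but conservative in their constants, and we have not studied them numerically.

## 7. Appendix

The main results are proved first. They use Lemmas 9–13, which follow.

**Proof of Theorem 2.** The variables $(w_{2j-1}-w_{2j})/\sqrt2$ are i.i.d. and symmetric with variance one. A vector of $\lfloor s/2\rfloor$ nonzero coefficients on them corresponds to an $s$-sparse $\beta$ of the same norm. Replacing $(s,p)$ by $(\lfloor s/2\rfloor,\lfloor p/2\rfloor)$ lowers $r$ by at most a factor of three. We may therefore assume that the $w_j$ are symmetric, now allowing $s=1$.

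*Step 1: hiding the covariates.* We use the second moment method for sparse mixtures, as in Ingster, Tsybakov and Verzelen (2010). Let $k=\min(s,\lfloor\sqrt p\rfloor)$, so that $nr\le3k\log(1+p/k^2)$. Fix $v\le c_0r$, where $c_0$ is small. For a set $S$ of size $k$, let $\beta^S=\sqrt{v/k}\,1_S$. The law of $U=w^T\beta^S$ does not depend on $S$. It is symmetric, with $EU^2=v$ and $EU^4\le Cv^2$. Put $F(t)=E\sigma(t+U)$.

For $|\mu_1|,|\alpha_1|\le R$, let $\bar P$ be the average of $P_{\mu_1,\alpha_1,\beta^S}$ over $S$. Let $P^\circ$ be the law of a sample with the same design and $P(Y=1\mid x,w)=F(t)$, where $t=\mu_1+\alpha_1x$. For one observation, the likelihood ratios with respect to $P^\circ$ satisfy
$$
E^\circ(L_SL_{\tilde S})=1+E\left[\frac{\mathrm{Cov}\{\sigma(t+w^T\beta^S),\,\sigma(t+w^T\beta^{\tilde S})\mid x\}}{F(t)\{1-F(t)\}}\right].\tag{2}
$$

Let $J=|S\cap\tilde S|$. The covariance equals the variance of a $1/4$-Lipschitz function of $\sqrt{v/k}\sum_{j\in S\cap\tilde S}w_j$, so it is at most $vJ/(16k)$. Since $P(|U|\le2)\ge3/4$, we have $1/[F(t)\{1-F(t)\}]\le Ce^{|t|}$. Thus (2) is at most $1+CvJ/k$.

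For independent uniform $S$ and $\tilde S$, the exponential moments of $J$ are bounded by those of a binomial $(k,k/p)$ variable (Hoeffding, 1963). Hence
$$
1+\chi^2(\bar P,P^\circ)\le Ee^{CnvJ/k}\le\exp\Big\{\frac{k^2}{p}\big(e^{Cnv/k}-1\big)\Big\}\le e^{3Cc_0}.
$$
The last step uses $(1+u)^a-1\le au$ with $u=p/k^2$ and $a=3Cc_0\le1$. So $\mathrm{TV}(\bar P,P^\circ)\le\varepsilon/2$ for small $c_0$.

*Step 2: matching the response curve.* Take
$$
v=c_0\min\Big\{r,\ \frac{n^{-1/2}}{\alpha^2(|\mu|+|\alpha|)}\Big\},
$$
and take $\mu_1,\alpha_1$ from Lemma 9. For one observation, the $\chi^2$ divergence of $P^\circ$ from $P_{\mu,\alpha,0}$ is
$$
E\frac{\{F(\mu_1+\alpha_1x)-\sigma(\mu+\alpha x)\}^2}{\sigma'(\mu+\alpha x)}\le Cv^2\alpha^4(|\mu|+|\alpha|)^2\le \frac{Cc_0^2}{n}.
$$
Thus $\mathrm{TV}(P^\circ,P_{\mu,\alpha,0})\le\varepsilon/2$ for small $c_0$, while $|\alpha_1-\alpha|\ge c|\alpha|v$. This gives the second term of $\rho$. When the first term is larger, use $\bar P=P_{\mu,\alpha+c/\sqrt n,0}$ instead. Part (i) follows.

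*Step 3: the global bounds.* If $r\sqrt n\ge1$, apply (i) with $\varepsilon=1/3$, $\mu=0$ and $\alpha=(R/2)(r\sqrt n)^{-1/3}$. Then $v\asymp r$ and $\rho\asymp n^{-1/6}r^{2/3}$. Under one of the two hypotheses, any estimator errs by at least $|\alpha_1-\alpha|/2$ with probability at least $1/3$. If $r\sqrt n<1$, the term $n^{-1/2}$ dominates, and (i) applies at any point. This proves (ii).

For (iii), write the support of $x$ as $\{x_0\pm h\}$ or $\{x_0,x_0\pm h\}$. Take $\alpha=R/(2+2|x_0|)$, $\mu=-\alpha x_0$ and $v=c_0r$. Choose $\alpha_1$ with $F(\alpha_1h)=\sigma(\alpha h)$, and put $\mu_1=-\alpha_1x_0$. Both $F-1/2$ and $\sigma-1/2$ are odd, so $P^\circ=P_{\mu,\alpha,0}$ exactly. Since
$$
\sigma(\alpha h)-F(\alpha h)=-\tfrac v2\sigma''(\alpha h)+O(v^2)\asymp v,
$$
we have $\alpha_1-\alpha\asymp v$. Step 1 and the two-point bound $cn^{-1/2}$ complete the proof. ∎

**Proof of Theorem 3.** Let $\theta$ be the true value. Lemma 10 and $\mathrm{Var}(\hat M_g)\le Eg^2/n$ give $E\Delta(\theta)\le C_0$. For any $\theta_1\in K$, write $\bar\Delta=\Delta(\theta)+\Delta(\theta_1)$. Then
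$$
\max_g|M_g(\theta)-M_g(\theta_1)|\le\bar\Delta n^{-1/2},\qquad |Q(\theta)-Q(\theta_1)|\le\bar\Delta(n^{-1/2}+r).
$$
Lemma 13 yields
$$
|\alpha_1-\alpha|\le C\bar\Delta\,(n^{-1/2}+|\alpha|r),\qquad\text{and}\qquad |\alpha_1-\alpha|\le C\bar\Delta\,\rho(\mu,\alpha)\ \text{ if }d=4.\tag{3}
$$
At a minimizer, $\bar\Delta\le2\Delta(\theta)$, which proves the risk bounds. The inequality $\min(a,b)\le a^{2/3}b^{1/3}$ gives $\rho\le n^{-1/2}+n^{-1/6}r^{2/3}$. Theorem 2 supplies the matching lower bounds. ∎

**Proof of Corollary 4.** In Step 3 above, $v\asymp r\asymp s\log p/n$. Every nonzero $\beta_k$ used there has magnitude at least $\sqrt{v/(2s)}\ge c\sqrt{\log p/n}$. This proves the first claim.

For the second, each $(2Y-1)w_k$ is sub-Gaussian. So with probability at least $1-1/n$,
$$
\max_k|Z_k-2\sqrt n\kappa\beta_k|\le\lambda_1:=C\sqrt{\log p}.
$$
Since $\kappa\ge c$ on $K$, the set $\hat S=\{k:|Z_k|>\lambda_1\}$ equals the support $S$ on this event when $\tau$ is large.

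Replace $\hat Q$ by $n^{-1}\sum_{k\in\hat S}(Z_k^2-1)$, truncated to $[0,1]$. By (4) below and $|S|\le n$, its mean absolute error is $O(n^{-1/2})$. The proof of Theorem 3 now applies with $r$ replaced by zero. The two-point lower bound $cn^{-1/2}$ uses only $\beta=0$, so it remains valid. ∎

**Proof of Theorem 5.** *Step 1: most signals are missed.* Form $s$ disjoint blocks of $b=\lfloor p/s\rfloor$ indices. Draw the support $T$ by choosing one index uniformly from each block. Give every chosen index the coefficient $\sqrt{v/s}$, where $v=s\log p/(4n)\asymp r$.

We may assume $k_n\ge1$. Put $e^t=bs/k_n$, so that $t\ge\frac12\log p$ for large $n$. For a fixed set $S$ with $|S|\le k_n$,
$$
Ee^{t|S\cap T|}\le\exp(e^tk_n/b)=e^s .
$$
Also $\mathrm{KL}(P_{0,\alpha,\beta},P_{0,\alpha,0})\le nv/8$. We apply the variational inequality $E_Ph\le\mathrm{KL}(P,P_0)+\log E_{P_0}e^h$, with $P_0$ the product of the prior and $P_{0,\alpha,0}$. For the set $S$ selected in any one split, it gives $tE|S\cap T|\le nv/8+s$. Hence $E|S\cap T|\le s/8$ for large $n$.

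By Markov's inequality, with probability at least $3/4$, the average of $\|\beta_{S^c}\|_2^2$ over the splits is at least $v/2$.

*Step 2: the population refit is attenuated.* Fix $S$ and $T$. Let $V=\alpha^2+v$ and $V_S=\alpha^2+\|\beta_S\|_2^2$. By symmetry and Stein's identity, the population logistic fit on $z=(1,x,w_S)$ is $(0,a\alpha,a\beta_S)$, where
$$
a\,m'(0,a^2V_S)=m'(0,V).
$$
The left side vanishes at $a=0$, and its derivative in $a$ is $E\{N^2\sigma'(a\sqrt{V_S}N)\}\in(0,1/4]$. Moreover,
$$
\partial_um'(0,u)=\frac{E\{N\sigma''(\sqrt uN)\}}{2\sqrt u}\le-c\qquad\text{on }[\alpha^2,\alpha^2+1].
$$
Therefore $1-a\ge c(V-V_S)=c\|\beta_{S^c}\|_2^2$.

*Step 3: sampling error is negligible.* The refitting sample, of size $n_1\asymp n$, is independent of $S$ given $T$. At the population fit, let $g$ be the average score, and let $\hat H$ and $H$ be the empirical and population Hessians of the loss. The eigenvalues of $H$ lie in $[c,C]$. Let $h$ be the column of $H^{-1}$ belonging to $x$, and put $\varepsilon_n^2=(k_n+\log n)/n$. With probability at least $1-1/(nB)$,
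$$
\|g\|+\|(\hat H-H)h\|\le C\varepsilon_n,\qquad |h^Tg|\le C\sqrt{\frac{\log n}{n}},\qquad \Big\|\frac1{n_1}\sum_i|h^Tz_i|z_iz_i^T\Big\|\le C.
$$
These bounds follow from Bernstein's inequality and a net of the unit sphere. For the last one, truncate $|h^Tz_i|$ at $C\sqrt{\log n}$ and use $k_n\log n=o(n)$.

The Vapnik–Chervonenkis inequality gives one more event of the same probability. On it, for every unit vector $u$, a fraction at least $c$ of the observations has $c\le|u^Tz_i|\le C$ and a fitted population predictor bounded by $C$. The empirical loss then has second derivative at least $c$ along every unit segment starting at the population fit. So the maximum likelihood estimator exists and lies within $C\varepsilon_n$ of that fit.

Expanding the score equation to second order and multiplying by $h^T$ shows that the refitted coefficient of $x$ is
$$
a\alpha+h^Tg+O(\varepsilon_n^2)=a\alpha+o(r).
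$$
A union bound covers all splits. Thus the stated event has probability at least $3/4-o(1)$ under the prior, and at least $1/2$ for some $T$. The last claim follows from $\rho(0,R/2)\asymp n^{-1/2}$. ∎

**Proof of Theorem 6.** Coverage follows from Markov's inequality. The length bounds follow from (3), with $\bar\Delta\le\Delta(\theta)+C_0/\delta$. For the converse, apply Theorem 2(i) with $\varepsilon=1/2-\delta$. Under $P_{\mu,\alpha,0}$, a valid interval contains both $\alpha$ and $\alpha_1$ with probability at least $1-2\delta-\varepsilon=1/2-\delta$. ∎

**Proof of Theorem 7.** Here $r\asymp\min(1,s\log p/n)$.

*Upper bound.* Write $x-E(x\mid w)=\omega\tilde x$, where $\tilde x$ is standard normal and $\omega^2\in[c_{\min},c_{\max}]$ is known. The linear predictor is $\mu+\alpha\omega\tilde x$ plus an independent centered normal variable with variance $v\le C$. The proof of Theorem 3 applies to the exposure $\tilde x$, with a larger $R$, once $Q=4v\kappa^2$ is estimated with mean absolute error $O(n^{-1/2}+r)$. By truncation we may assume $s\log p\le n$.

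Let $z=(x,w)$, $y=2Y-1$ and $b=\Sigma^{-1}E(yz)=2\kappa\cdot(\alpha,\beta)$. Then
$$
Q=b^T\Sigma b-\{E(y\tilde x)\}^2,
$$
and the last term is estimable at rate $n^{-1/2}$.

On half the sample, average $\Sigma^{-1}y_iz_i$ and keep the $s+1$ entries of largest magnitude. Call the result $\hat b$. Sub-Gaussianity of the coordinates gives $E\|\hat b-b\|_2^2\le Cs\log p/n$. Let $\overline{yz}$ be the average on the other half. Given $\hat b$, the statistic $2\hat b^T\overline{yz}-\hat b^T\Sigma\hat b$ has mean $b^T\Sigma b-(\hat b-b)^T\Sigma(\hat b-b)$ and variance at most $C\|\hat b\|_2^2/n$. This gives the required accuracy.

*Lower bound.* The two-point bound $cn^{-1/2}$ is unchanged, so assume $r\sqrt n\ge1$. Write $w=\gamma x+\tilde w$, where $\tilde w\sim N(0,\Gamma)$ is independent of $x$. Then $\|\gamma\|_2\le C$, and the eigenvalues of $\Gamma$ lie in $[c_{\min},c_{\max}]$.

Each row of $\Gamma$ has at most $Cp^{\epsilon/2}$ entries larger than $p^{-\epsilon/4}$ in magnitude. A greedy choice gives at least $cp^{1-\epsilon/2}$ indices among which all off-diagonal entries are at most $p^{-\epsilon/4}$ in magnitude. Arrange these in $s$ blocks of equal size $L\ge cp^{1/2+\epsilon/2}$, discarding any remainder, and let $\mathcal I$ be their union.

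Draw $\xi\in\{0,\pm1\}^p$ with one uniformly placed random sign in each block. Consider the event
$$
G=\Big\{\max_{k\in\mathcal I}|(\Gamma\xi)_k|\le c_{\max}+1,\quad|\gamma^T\xi|\le p^{-1/4}\Big\}.
$$
The off-diagonal part of $(\Gamma\xi)_k$ is a sum of independent centered terms bounded by $p^{-\epsilon/4}$, with total variance at most $C/L$. Also $\mathrm{Var}(\gamma^T\xi)\le C/L$. The Bernstein and Chebyshev inequalities give $P(G)\to1$ as $p\to\infty$.

Take $\mu=0$ and $\alpha,v,\mu_1,\alpha_1$ as in the proof of Theorem 2(ii), with $U\sim N(0,v)$. Conditionally on $G$, set $\beta=\{v/(\xi^T\Gamma\xi)\}^{1/2}\xi$, and give $x$ the coefficient $\alpha_1-\gamma^T\beta$. The linear predictor is then $\mu_1+\alpha_1x+\tilde w^T\beta$, with $\tilde w^T\beta\sim N(0,v)$. Furthermore,
$$
|\gamma^T\beta|\le Cp^{-1/4}\sqrt{\log p/n}=o(n^{-1/2}).
$$
So only Step 1 of that proof needs to be replaced.

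For jointly normal $U,\tilde U$, the Gaussian covariance identity gives
$$
|\mathrm{Cov}\{\sigma(t+U),\sigma(t+\tilde U)\}|\le|\mathrm{Cov}(U,\tilde U)|/16 .
$$
By (2), $\chi^2(\bar P,P^\circ)\le E(e^{|X|}-1)$. Here $X=a\,\xi^T\Gamma\tilde\xi$, the vectors $\xi,\tilde\xi$ are independent draws conditioned on $G$, and $a=Cnv/s\le Cc_0\log p$.

Fix $\tilde\xi\in G$ and let $u=\Gamma\tilde\xi$, so that $\|u\|_2^2\le Cs$. Choose $c_0$ so that $2a(c_{\max}+1)\le(\epsilon/2)\log p$. For unconditioned $\xi$, the variable $X$ is symmetric, and
$$
\log Ee^{2X}\le L^{-1}\sum_{k\in\mathcal I}\{\cosh(2au_k)-1\}\le Ca^2p^{\epsilon/2}s/L\le Cp^{-\epsilon}\log^2p .
$$
Hence $E(e^{|X|}-1)\le E|e^X-e^{-X}|\le(2Ee^{2X}-2)^{1/2}\to0$. Conditioning $\xi$ on $G$ costs at most a factor $1/P(G)$. Thus $\chi^2(\bar P,P^\circ)\to0$. ∎

**Proof of Theorem 8.** Let $q_{t,v}(y)=Ef(y\mid t+\sqrt vN)$, so that $Y$ has conditional density $q_{\mu+\alpha x,v}$ given $x$. We have $\|\partial_tf\|_1\le\sqrt{A''}$, $\|\partial_t^2f\|_1\le2A''$ and $\partial_vq=\frac12\partial_t^2q$. By the growth condition and (C1), the joint density of $(x,Y)$ is a $C^1$ map from $K$ into $L^1$.

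We claim that $(t,v)\mapsto q_{t,v}$ and its derivative are injective. The argument is the variation diminishing property (Karlin, 1968).

At $v=0$, a derivative in a nonzero direction is $f(y\mid t)$ times a nonzero polynomial in $y$ of degree at most two. It cannot vanish at three points.

Every other such derivative, and every difference between distinct parameter values, has the form
$$
y\mapsto\int e^{yu-A(u)}\,d\pi(u)
$$
for a nonzero signed measure $\pi$ of total mass zero. Suppose it vanishes at three distinct points $y_1,y_2,y_3$. Then $\int he^{-A}d\pi=0$ for every linear combination $h$ of the functions $e^{y_iu}$. A nonzero combination of $j$ distinct exponentials has at most $j-1$ real zeros, counted with multiplicity, and these zeros can be prescribed. There are three cases.

- If $\pi$ has a density, its sign is that of a polynomial of degree at most two with one or two simple zeros. Choose $h$ with the same zeros and sign.
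- If $\pi$ is the difference of a point mass and a normal law, choose $h\ge0$ with a double zero at the atom.
- If $\pi$ is the difference of two point masses, choose $h$ vanishing at only one of them.

In each case $\int he^{-A}d\pi\ne0$, a contradiction. This proves the claim.

Since $x$ is non-degenerate, the map from $\theta$ to the joint density is also injective with injective derivative. Lemma 11 gives finitely many bounded functions $g_j(x,Y)$ with
$$
\max_j|E_\theta g_j-E_{\theta_1}g_j|\ge c\|\theta-\theta_1\| .
$$
The value of $\theta$ that best matches their sample means in the maximum norm has mean error at most $Cn^{-1/2}$. ∎

**Lemma 9** *Let $U$ be symmetric with $EU^2=v$ and $EU^4\le Cv^2$, and let $F(t)=E\sigma(t+U)$. If $v$ is sufficiently small and $|\mu|,|\alpha|\le R/2$, there are $|\mu_1|,|\alpha_1|\le3R/4$ such that $|\alpha_1-\alpha|\ge cv|\alpha|$ and, for all $x$,*
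$$
|F(\mu_1+\alpha_1x)-\sigma(\mu+\alpha x)|\le Cv\alpha^2(|\mu|+|\alpha|)(1+x^4).
$$

**Proof.** Taylor expansion gives $F^{(j)}=\sigma^{(j)}+\frac v2\sigma^{(j+2)}+O(v^2)$ uniformly, for $0\le j\le3$. Define $\mu_1$ by $F(\mu_1)=\sigma(\mu)$. Put $a=\sigma'(\mu)/F'(\mu_1)$ and $\alpha_1=a\alpha$. Then
$$
\mu_1=\mu-\frac v2\frac{\sigma''(\mu)}{\sigma'(\mu)}+O(v^2),\qquad a=1-\frac v2(\log\sigma')''(\mu)+O(v^2)=1+v\sigma'(\mu)+O(v^2).
$$
This gives the claims about $\mu_1$ and $\alpha_1$.

The function $D(z)=F(\mu_1+az)-\sigma(\mu+z)$ satisfies $D(0)=D'(0)=0$ and $|D'''(z)|\le Cv(1+|z|)$. Both $F-\sigma$ and $F''-\sigma''$ are odd, with derivatives of order $v$, and $\sigma''$ is odd. Hence $|\mu_1-\mu|\le Cv|\mu|$ and
$$
|D''(0)|=|a^2F''(\mu_1)-\sigma''(\mu)|\le Cv|\mu|.
$$
Taylor's formula at $z=\alpha x$ completes the proof. ∎

**Lemma 10** *Under (1), (C1) and (C2), $E|\hat Q-Q|\le C(n^{-1/2}+r)$ on $\Theta_s$, for an absolute constant $C$.*

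**Proof.** By truncation, we may assume $r<1$. Let $S$ be the support of $\beta$ and $e=\beta/\|\beta\|_2$. If $\beta=0$, let $S=\{1\}$ and let $e$ be the first basis vector.

The part of $w$ orthogonal to $e$ is independent of $Y$, so the projection of $Z$ on $e^\perp$ is standard normal. The variable $\zeta=e^TZ$ has mean $\sqrt{nQ}$ and variance at most one. Therefore the $Z_k$ with $k\notin S$ are independent standard normal, and
$$
\|Z_S\|_2^2=\zeta^2+\chi^2_{|S|-1},\qquad E|\zeta^2-nQ|\le2\sqrt n+1.\tag{4}
$$

If $s\ge\sqrt p$, the sum in Step 4 is $\zeta^2+\chi^2_{p-1}-p$. Its mean distance from $nQ$ is $O(\sqrt n+\sqrt p)$, and $\sqrt p\le nr/\log2$.

If $s<\sqrt p$, each summand with $k\in S$ differs from $Z_k^2$ by at most $\lambda^2+1$. The other summands are independent and centered, each with variance at most
$$
\int_0^\infty2u\,e^{-(\lambda^2+u)/2}\,du=8e^{-\lambda^2/2}\le8s^2/p .
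$$
The mean distance from $nQ$ is then $O\{\sqrt n+s(\lambda^2+1)\}=O(\sqrt n+nr)$. ∎

**Lemma 11** *Let $\Psi$ be an injective $C^1$ map from $K$ into a Banach space, with injective derivative everywhere. Then there are finitely many continuous linear functionals $l_j$ such that $\max_j|l_j\{\Psi(\theta)-\Psi(\theta_1)\}|\ge c\|\theta-\theta_1\|$ on $K\times K$.*

**Proof.** The triples $(\theta,\theta_1,u)$ with $\|u\|=1$ and $\theta-\theta_1=\|\theta-\theta_1\|u$ form a compact set. Map each triple continuously to $\int_0^1D\Psi\{\theta_1+t(\theta-\theta_1)\}u\,dt$. The image is compact, avoids zero, and contains all difference quotients of $\Psi$. The open sets $\{|l|>1\}$, with $l$ a continuous linear functional, cover it. Take a finite subcover. ∎

The next lemma describes how omitted normal covariates change the logistic shape. Sign preservation of this kind is familiar from work on the GHS inequality (Ellis and Newman, 1978).

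**Lemma 12** *For $v,u\in[0,R^2]$, define $T_u(t)$ by $m(T_u(t),u)=m(t,v)$. On any fixed bounded range of $t$,*
$$
|T_u'(t)-1|\le C|u-v|,\qquad T_u''(t)=-(u-v)\,t\,\phi(t),
$$
*where $\phi$ may depend on $u,v$ but satisfies $c\le\phi\le C$.*

**Proof.** Let $\ell=\log m'$, which is even in $t$. Since $|\sigma^{(j+1)}|\le C_j\sigma'$, each $t$-derivative of $\ell$ is bounded. The heat equation $\partial_vm=m''/2$ gives $\partial_v\ell=(\ell''+\ell'^2)/2$. Hence $W=\ell'''$ solves
$$
\partial_vW=\tfrac12W''+\ell'W'+3\ell''W,\qquad W(0,v)=0,\qquad W(t,0)=2\sigma'(t)\{2\sigma(t)-1\}.
$$
This is a linear, uniformly parabolic equation with bounded coefficients on $t>0$. Its solution $W$ is bounded, and its initial values are positive.

We use three standard facts (Protter and Weinberger, 1967, Chapter 3). The maximum principle for bounded solutions gives $W\ge0$. The strong maximum principle then gives $W>0$ for $t>0$. The boundary point lemma gives $W'(0,v)>0$ for $v>0$. Directly, $W'(0,0)=1/4$. Thus $W(t,v)/t$ extends to a positive continuous function on $\mathbb R\times[0,\infty)$, and lies in $[c,C]$ on compact sets.

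Now $\partial_uT_u=-\frac12\ell'(T_u,u)$ and $T_v(t)=t$. Differentiating in $t$ gives
$$
T_u'=\exp\Big\{-\frac12\int_v^u\ell''(T_a,a)\,da\Big\},\qquad T_u''=-\frac{T_u'}2\int_v^uW(T_a,a)\,T_a'\,da .
$$
The first formula gives the first claim and $c\le T_u'\le C$. As $T_u$ is odd, $c\le T_u(t)/t\le C$. The second formula then gives the second claim. ∎

**Lemma 13** *Let $x$ satisfy (C1). For $\theta,\theta_1\in K$, put $\eta=\max_{g\in\mathcal G}|M_g(\theta)-M_g(\theta_1)|$. Then*

*(a) $|v_1-v|\le C\{\eta+|Q(\theta)-Q(\theta_1)|\}$;*

*(b) $|\alpha_1-\alpha|\le C(\eta+|\alpha||v_1-v|)$;*

*(c) if $d=4$, then $\alpha^2(|\mu|+|\alpha|)|v_1-v|\le C\eta$.*

**Proof.** (a) The function $(\mu,\alpha,b)\mapsto E\log(1+e^{\mu+\alpha x+bN})$ has a positive definite Hessian. Its gradient is $(M_1,M_x,b\kappa)$, evaluated at $v=b^2$. Since $b\kappa=\sqrt Q/2$ for $b\ge0$, the $C^1$ map $\theta\mapsto(M_1,M_x,Q)$ is injective on $K$, and its Jacobian is invertible where $v>0$. At $v=0$, the last row of the Jacobian is $(0,0,4\kappa^2)$ and its upper left $2\times2$ block is positive definite. Lemma 11 applies.

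(b) Let $T=T_{v_1}$ and $D(x)=\mu_1+\alpha_1x-T(\mu+\alpha x)$. By the definition of $T$ and the mean value theorem,
$$
m(\mu_1+\alpha_1x,v_1)-m(\mu+\alpha x,v)=\omega(x)D(x),
$$
where $c\le\omega\le1/4$ on the intervals $I_j$. Integrate over $I_j$ with respect to the law of $x$. Since $D$ is continuous, there is $\xi_j\in I_j$ with $|D(\xi_j)|\le C\eta$.

The intervals are separated, so each divided difference $D[\xi_j,\xi_{j+1}]$ is $O(\eta)$. In particular, $|\alpha_1-\alpha T'(t)|\le C\eta$ for some bounded $t$. Lemma 12 gives (b).

(c) Assume $\alpha\ne0$. For $j=1,2$, let $B_j$ be the piecewise linear function that equals one at $\xi_{j+1}$ and vanishes outside $(\xi_j,\xi_{j+2})$. Integration by parts gives
$$
\int D''B_j\,dx=D[\xi_{j+1},\xi_{j+2}]-D[\xi_j,\xi_{j+1}]=O(\eta).
$$
Let $x_*=-\mu/\alpha$, let $\xi_*$ be the point of $[\xi_2,\xi_3]$ nearest to $x_*$, and put
$$
B=B_1(\xi_*)B_2-B_2(\xi_*)B_1 .
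$$
Then $(x-x_*)B(x)\ge0$ for all $x$. Also $|B(\xi_2)|+|B(\xi_3)|=1$ and $B$ is $C$-Lipschitz. So $|B|\ge1/4$ on a subinterval $I$ of $[\xi_1,\xi_4]$ of length $c$.

By Lemma 12,
$$
D''(x)=\alpha^2(v_1-v)(\mu+\alpha x)\,\phi(\mu+\alpha x).
$$
Thus $D''B$ does not change sign, and
$$
C\eta\ge\Big|\int D''B\,dx\Big|\ge c\,\alpha^2|v_1-v|\int_I|\mu+\alpha x|\,dx\ge c\,\alpha^2|v_1-v|(|\mu|+|\alpha|).\qquad∎
$$
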